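\documentclass[number]{elsarticle}
\usepackage{amsfonts,amsmath,amsthm,hyperref}

\newcommand{\ve}[1]{{\mathbf{#1}}}
\newcommand{\ten}[1]{\mathbb{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\ten D}
\newcommand{\I}{\ten I}
\newcommand{\M}{\ten M}
\newcommand{\N}{\ten N}
\newcommand{\Np}{{\N'}}
\newcommand{\tenC}{\ten C}
\newcommand{\tenS}{\ten S}
\newcommand{\dd}{\ve d}
\newcommand{\ff}{\ve f}
\newcommand{\nn}{\ve n}
\newcommand{\uu}{\ve u}
\newcommand{\vv}{\ve v}
\newcommand{\ww}{\ve w}
\newcommand{\xx}{\ve x}
\newcommand{\yy}{\ve y}
\newcommand{\zz}{\ve z}
\newcommand{\TT}{\ve T}
\newcommand{\LL}{\ve L}
\newcommand{\WW}{\ve W}
\newcommand{\pphi}{\boldsymbol\phi}
\newcommand{\ppsi}{\boldsymbol\psi}
\newcommand{\xxi}{\boldsymbol\xi}
\newcommand{\vDot}{\tilde{\vv}}
\newcommand{\vB}{\bar{\vv}_\eps}
\newcommand{\wB}{\bar{\ww}}
\newcommand{\OmegaE}{{\Omega_\eps}}
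\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\dt}{\partial_t}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Shape sensitivity of time-dependent flows of non-Newtonian fluids: a proof without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorems of Soko\l owski and Stebel on the material derivative and the shape gradient of the drag for a planar incompressible flow of power-law type, with growth exponent $2\le r<4$ and under their regularity assumptions on the data.
The proof consists of one Taylor expansion and one energy estimate, and it yields strong convergence of the difference quotients.
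The drag has a shape derivative exactly when an explicit integral of the body force has one; this holds for forces of class $W^{1,1}$ across the boundary of the obstacle.
\end{abstract}

\begin{keyword}
shape gradient, material derivative, shear-dependent viscosity, relative energy
\end{keyword}
\end{frontmatter}

\section{Introduction}

Gradient methods of shape optimization rest on the differentiability of the state and of the cost with respect to the domain.
For the nonstationary Navier--Stokes equations this question is treated in \cite{GMZ} by a weak implicit function theorem, and in \cite{FLUU} for domain variations of low regularity.
For fluids with shear-dependent viscosity the result is due to Soko\l owski and Stebel \cite{SS}; see \cite{SS2} for steady flows and \cite{WR} for a related control problem.
The purpose of this paper is a simpler proof of the two main theorems of \cite{SS}, Theorems 5 and 6 there.

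Let $B\subset\R^2$ be a bounded container, $S\subset B$ a compact obstacle, $\Omega:=B\setminus S$ and $Q:=(0,T)\times\Omega$.
The velocity $\vv$ and the pressure $p$ solve
\begin{equation}
\label{eq:P}\tag{$P(\Omega)$}
\begin{gathered}
\dt\vv+\dv(\vv\otimes\vv)-\dv\tenS(\D\vv)+\nabla p+\tenC\vv=\ff,\quad \dv\vv=0\quad\mbox{in }Q,\\
\vv=\ve 0\quad\mbox{on }(0,T)\times\partial\Omega,\qquad \vv(0)=\vv_0\quad\mbox{in }\Omega,
\end{gathered}
\end{equation}
where $\D\vv:=(\nabla\vv)_{sym}$, the viscous stress $\tenS$ has growth of order $r-1$, and the Coriolis matrix $\tenC$ is constant and skew-symmetric.
The cost is the drag in the direction of a unit vector $\dd$,
\begin{equation}
\label{eq:drag}
J(\Omega)=\int_0^T\int_{\partial S}(\tenS(\D\vv)-p\I)\nn\cdot\dd,
\end{equation}
with $\nn$ the outer normal of $\Omega$.
As in \cite{SS}, it will be used in a volume form.

\subsection{Shape derivatives}

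Fix a field $\TT\in\C^2(\R^2,\R^2)$ which is zero near $\partial B$; we may take it to be zero outside $B$ as well.
For small $\eps>0$ put
$$ \yy(\xx):=\xx+\eps\TT(\xx),\qquad \OmegaE:=\yy(\Omega),\qquad Q_\eps:=(0,T)\times\OmegaE, $$
and let $\vB$ be the solution of $(P(\OmegaE))$.
The material derivative and the shape gradient (see \cite{SZ}) are
$$ \dot\vv:=\lim_{\eps\searrow0}\frac{\vB\circ\yy-\vv}\eps,\qquad dJ(\Omega;\TT):=\lim_{\eps\searrow0}\frac{J(\OmegaE)-J(\Omega)}\eps. $$
Both are described by means of the linearized problem
\begin{equation}
\label{eq:Plin}\tag{$P_{\rm lin}(\Omega)$}
\begin{gathered}
\dt\uu+\dv\left[\uu\otimes\vv+\vv\otimes\uu-\tenS'(\D\vv)\D\uu\right]+\nabla\pi+\tenC\uu=\ve F\quad\mbox{in }Q,\\
\dv\uu=0\ \mbox{ in }Q,\qquad \uu=\ve0\ \mbox{ on }(0,T)\times\partial\Omega,\qquad\uu(0)=\uu_0.
\end{gathered}
\end{equation}

The difficulty is that $\vB$ is merely a weak solution, so that $\tenS(\D\vB)$ is hard to linearize.
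In \cite{SS} this is overcome by two successive compactness arguments.
The first uses the Aubin--Lions lemma and monotonicity to get strong convergence of the transported gradients in $L^r$.
The second bounds the difference quotients and their time derivatives, the latter in the dual of a space with exponent $2r/(4-r)$, and identifies their weak limit.

We avoid both steps by never linearizing the equation for $\vB$.
We solve the linear problem first, approximate its solution by a smooth field $\ppsi$, and transport $\vv+\eps\ppsi$ to $\OmegaE$.
The residual of this explicit field is computed by Taylor's formula.
One energy estimate then bounds, in terms of the residual, both the distance of the field from $\vB$ and the error in the drag.

The setting, the use of the Piola transform and the formulas for the derivatives are those of \cite{SS}.
Like that paper, we take the regularity of the unperturbed flow from Kaplick\'y \cite{K}, with a shift of the initial time due to Wachsmuth and Roub\'\i\v cek \cite{WR}.
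No result proved in \cite{SS} is used.
Our energy estimate is the classical weak--strong uniqueness computation \cite{Se}.
The deduction of convergence from stability and from consistency on smooth functions is borrowed from numerical analysis \cite{LR,St}.

Two points in the statements of \cite{SS} need correction.
An initial value is missing from an intermediate bound, and the term with $\nabla\ff$ in the shape gradient requires some regularity of $\ff$ across $\partial S$.
Remarks \ref{rem:initial} and \ref{rem:force} show by examples that neither correction can be avoided.
We do not treat the subsequent Corollary 7 of \cite{SS}, which rewrites the gradient through the shape derivative and the adjoint state.

Section \ref{sec:prelim} contains the assumptions and the notation, and Section \ref{sec:main} the theorems.
The linear problem is solved in Section \ref{sec:lin}.
The Taylor expansion is carried out in Section \ref{sec:fixed} and the energy estimate in Section \ref{sec:stab}.
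The theorems are deduced in Sections \ref{sec:mat} and \ref{sec:grad}.

\section{Preliminaries}
\label{sec:prelim}

Our conventions are $(\nabla\pphi)_{ij}=\partial_i\phi_j$, $(\ve a\otimes\ve b)_{ij}=a_ib_j$ and $(\dv\ten A)_j=\sum_i\partial_iA_{ij}$.
Constants $C$ never depend on $\eps$.

\subsection{Structural assumptions}

Let $\tenS(\ten A)$ be the derivative of $\ten A\mapsto\Phi(|\ten A|^2)$, where $\Phi:[0,\infty)\to[0,\infty)$ is of class $\C^3$ and $\Phi(0)=0$.
For some $r\ge2$, some $C_1,C_2,C_3>0$ and all symmetric $\ten A\ne0$, $\ten B$, we suppose
\begin{equation}
\label{eq:S}
C_1(1+|\ten A|^{r-2})|\ten B|^2\le\tenS'(\ten A)\ten B:\ten B\le C_2(1+|\ten A|^{r-2})|\ten B|^2
\end{equation}
and $|\tenS''(\ten A)|\le C_3(1+|\ten A|^{r-3})$.
Note that $\tenS(0)=0$.
Being a Hessian, $\tenS'(\ten A)$ is symmetric, so its operator norm is at most $C_2(1+|\ten A|^{r-2})$.

\subsection{Weak formulation}

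Let $V_q(\Omega)$ be the space of divergence-free fields in $\WW^{1,q}_0(\Omega)$, let $V:=V_2(\Omega)$, and let $H$ be the closure of $V$ in $\LL^2(\Omega)$.
The set $\mathcal V$ of divergence-free fields in $\C^\infty_c(\Omega,\R^2)$ is dense in $V$.
We also put
\begin{gather*}
Y:=L^2(0,T;\WW^{1,2}(\Omega)),\qquad X:=\C([0,T];\LL^2(\Omega))\cap Y,\\
\cW:=\{\uu\in L^2(0,T;V);\ \dt\uu\in L^2(0,T;V^*)\}\hookrightarrow X.
\end{gather*}
A weak solution of \eqref{eq:P} is a field $\vv\in L^r(0,T;V_r(\Omega))\cap\C([0,T];H)$ such that $\dt\vv\in L^{r'}(0,T;V_r(\Omega)^*)$, $\vv(0)=\vv_0$ and
\begin{equation}
\label{eq:weak}
\int_0^T\dual{\dt\vv}{\pphi}+\int_Q\Big[(\tenC\vv-\ff)\cdot\pphi+(\tenS(\D\vv)-\vv\otimes\vv):\nabla\pphi\Big]=0
\end{equation}
for all $\pphi\in L^r(0,T;V_r(\Omega))$.

In the plane the Coriolis term does not contribute to \eqref{eq:weak}.
Indeed, if $\uu\in\mathcal V$, the curl of $\tenC\uu$ is a multiple of $\dv\uu=0$.
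Thus $\tenC\uu$ is a gradient in $\R^2$ and is orthogonal to $\mathcal V$; by density, $\int_\Omega\tenC\uu\cdot\pphi=0$ for all $\uu,\pphi\in V$.
The theory for $\tenC=0$ therefore applies unchanged.
In particular, for $r\ge2$, $\ff\in\LL^2(Q)$ and $\vv_0\in H$ there is exactly one weak solution \cite{La,Li}, and the same is true in $\OmegaE$.
We need the following part of a regularity theorem.

\begin{theorem}[Kaplick\'y \cite{K}]
\label{th:K}
Let $\Omega\subset\R^2$ be a bounded domain of class $\C^{2,1}$, let $\tenS$ be as above with $r\in[2,4)$, and let $I=(t_0,T)$.
Suppose that
$$ \ff\in L^\infty(I;\LL^{q}(\Omega)),\quad\dt\ff\in L^{q}(I;\WW^{-1,q}(\Omega))\quad\mbox{for some }q>2 $$
(which implies $\ff(t_0)\in\LL^2(\Omega)$), and that $\vv(t_0)\in\WW^{\rho,2}(\Omega)\cap V$, where $\rho>2$, or $\rho=2$ if $r=2$.
Then the weak solution on $I$ satisfies $\vv\in L^\infty(I;\WW^{2,s}(\Omega))$ for $1<s<2$ and $\dt\vv\in L^\infty(I;\LL^2(\Omega))$.
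Moreover, $\nabla\vv$ is H\"older continuous on $[t_1,T]\times\overline\Omega$ for each $t_1\in I$.
\end{theorem}

The next hypothesis is Assumption 1 of \cite{SS}, except that the extension of $\ff$, which is zero there, may be arbitrary.

\begin{assumption}
\label{asm}
The domain $\Omega$ is of class $\C^{2,1}$, $r\in[2,4)$ and $\supp\vv_0\cap\partial S=\emptyset$.
If $r=2$, the data $\ff,\vv_0$ satisfy the hypotheses of Theorem \ref{th:K} with $t_0=0$.
If $r>2$, there are data satisfying these hypotheses with some $t_0<0$, such that $\ff$ is the restriction of the force to $Q$ and $\vv_0$ is the value of the solution at $t=0$.
Outside $\Omega$ we set $\vv_0=\ve0$ and extend $\ff$ to an element of $\LL^2((0,T)\times\R^2)$.
\end{assumption}

Since $W^{2,s}(\Omega)\subset L^\infty(\Omega)$, Theorem \ref{th:K} and uniqueness give
\begin{equation}
\label{eq:reg}
\vv\in\LL^\infty(Q),\qquad\dt\vv\in\LL^2(Q),\qquad|\nabla\vv|^{r-2}\in L^\infty(Q),
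\end{equation}
the last condition being void for $r=2$.
Hence $\tenS'(\D\vv)$ is bounded and $\tenS(\D\vv)\in L^2(Q)$.
Any field in $L^r(0,T;V_r(\Omega))$ with the properties \eqref{eq:reg} will be called \emph{regular}.

\subsection{Deformation of the shape}

Put $\M:=\I+\eps\nabla\TT$, $g:=\det\M$ and $\N:=g\M^{-1}$.
In $\C^1(\overline\Omega)$ we have
\begin{equation}
\label{eq:N}
g=1+\eps\tr\Np+O(\eps^2),\quad\N^{\pm1}=\I\pm\eps\Np+O(\eps^2),\quad\Np:=(\dv\TT)\I-\nabla\TT.
\end{equation}
The Piola transform $P_\eps\ww:=(\N^{-\top}\ww)\circ\yy^{-1}$ satisfies $(\dv P_\eps\ww)\circ\yy=g^{-1}\dv\ww$, so it maps $V_q(\Omega)$ onto $V_q(\OmegaE)$.
By \eqref{eq:N}, $P_\eps$ and $P_\eps^{-1}$ are bounded in the norms of $L^q$ and $W^{1,q}$, $1\le q\le\infty$, uniformly for small $\eps$.
We write
$$ \vv_\eps:=P_\eps^{-1}\vB=\N^\top\vB\circ\yy,\qquad\Delta_\eps h:=\frac{h\circ\yy-h}\eps. $$
The data will be differentiated by means of an elementary fact.

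\begin{lemma}
\label{lem:shift}
\begin{itemize}
\item[(i)] If $h\in W^{1,q}(\R^2)$, $1\le q<\infty$, then $\Delta_\eps h\to\TT\cdot\nabla h$ in $L^q(\R^2)$.
\item[(ii)] If $h\in L^2(\R^2)$, then $h\circ\yy\to h$ in $L^2(\R^2)$ and $\Delta_\eps h\to\TT\cdot\nabla h$ in $W^{-1,2}(\R^2)$, where $\dual{\TT\cdot\nabla h}{\varphi}=-\int h\dv(\varphi\TT)$.
\end{itemize}
All limits are strong. They also hold for functions of class $L^s$ in time, $1\le s<\infty$, with values in these spaces.
\end{lemma}

\begin{proof}
The limits are clear for $h\in\C_c^\infty(\R^2)$.
By density it suffices to bound the operators uniformly in $\eps$; the last assertion then follows by dominated convergence.
The composition with $\yy$ is bounded by a change of variables.
The formula $\Delta_\eps h(\xx)=\int_0^1\TT(\xx)\cdot\nabla h(\xx+s\eps\TT(\xx))\,ds$ gives $\norm{\Delta_\eps h}_q\le C\norm{\nabla h}_q$.
Finally, $\int h\varphi=\int g\,(h\varphi)\circ\yy$, whence
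$$ \Big|\int\varphi\,\Delta_\eps h\Big|=\Big|\int(h\circ\yy)\Big(g\Delta_\eps\varphi+\frac{g-1}\eps\varphi\Big)\Big|\le C\norm h_2\norm\varphi_{1,2}.\qedhere $$
\end{proof}

Since $\vv_0$ vanishes near $S$, it belongs to $V_2(\OmegaE)$ for small $\eps$, and so $\vv_\eps(0)=\N^\top\vv_0\circ\yy\in V$.
By Lemma \ref{lem:shift}(i),
\begin{equation}
\label{eq:init}
\frac{\vv_\eps(0)-\vv_0}\eps\to\vDot_0:=\Np^\top\vv_0+(\TT\cdot\nabla)\vv_0\quad\mbox{in }H.
\end{equation}

Let $\xxi\in\C_c^\infty(B,\R^2)$ be divergence-free and equal to $\dd$ near $S$, and let $\xxi_\eps:=P_\eps\xxi$.
Following \cite{SS}, we define for $\eps\ge0$
\begin{equation}
\label{eq:J}
J(\OmegaE):=\int_\OmegaE(\vB(T)-\vv_0)\cdot\xxi_\eps+\int_{Q_\eps}\Big[(\tenC\vB-\ff)\cdot\xxi_\eps+(\tenS(\D\vB)-\vB\otimes\vB):\nabla\xxi_\eps\Big].
\end{equation}
For $\eps=0$ this is \eqref{eq:drag} after an integration by parts.
The variant with $\xxi$ in place of $\xxi_\eps$ is covered by Remark \ref{rem:xi}.

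\section{Main results}
\label{sec:main}

Both theorems involve the same functional of $\pphi\in Y$:
\begin{multline}
\label{eq:G}
G(\pphi):=\int_Q\Big\{\big[(\I\tr\Np-\Np-\Np^\top)\dt\vv+(\I\tr\Np-\Np)(\tenC\vv-\ff)-\tenC\Np^\top\vv\big]\cdot\pphi\\
+\big[\vv\otimes\Np^\top\vv+\tenS'(\D\vv)\D'\vv+\Np^\top\tenS(\D\vv)\big]:\nabla\pphi\\
+\big[\vv\otimes\vv-\tenS(\D\vv)\big]:\nabla(\Np^\top\pphi)\Big\},
\end{multline}
where $\D'\vv:=((\Np-\I\tr\Np)\nabla\vv)_{sym}-\D(\Np^\top\vv)$.
It is linear in $\TT$, and \eqref{eq:reg} gives
\begin{equation}
\label{eq:Gbound}
|G(\pphi)|\le C\norm\TT_{\C^2(\overline\Omega)}\norm\pphi_Y.
\end{equation}
We define $\ve A_0'\in L^2(0,T;V^*)$ by
\begin{equation}
\label{eq:A}
\int_0^T\dual{\ve A_0'}{\pphi}:=\int_0^T\dual{(\TT\cdot\nabla)\ff}{\pphi}-G(\pphi).
\end{equation}
This is the weak form of the expression in \cite[(17a)]{SS}, namely
\begin{multline*}
\ve A_0'=(\Np+\Np^\top-\I\tr\Np)\dt\vv+(\I\tr\Np-\Np)(\ff-\tenC\vv)+\tenC\Np^\top\vv+(\TT\cdot\nabla)\ff\\
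+\dv\big[\vv\otimes\Np^\top\vv+\tenS'(\D\vv)\D'\vv+\Np^\top\tenS(\D\vv)\big]+\Np\dv\big[\vv\otimes\vv-\tenS(\D\vv)\big].
\end{multline*}

\begin{theorem}
\label{th:mat}
Under Assumption \ref{asm}, problem \eqref{eq:Plin} with $\ve F=\ve A_0'$ and $\uu_0=\vDot_0$ has a unique weak solution $\vDot\in\cW$, and
$$ \frac{\vv_\eps-\vv}\eps\to\vDot,\qquad\frac{\vB\circ\yy-\vv}\eps\to\dot\vv=\vDot-\Np^\top\vv\qquad\mbox{strongly in }X. $$
With constants independent of $\TT$,
\begin{equation}
\label{eq:est}
\norm\vDot_X\le C\big(\norm{\ve A_0'}_{L^2(0,T;V^*)}+\norm{\vDot_0}_2\big)\le C\norm\TT_{\C^2(\overline\Omega)}.
\end{equation}
\end{theorem}

In \cite{SS} the convergence in the energy space is weak, and the middle term of \eqref{eq:est} appears without $\vDot_0$.
One has $\vDot_0=\ve0$ whenever $\TT$ is supported close enough to $\partial S$.

For the second theorem we introduce the bounded linear functional on $X$
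$$ J_\vv(\uu):=\int_\Omega(\uu(T)-\uu(0))\cdot\xxi+\int_Q\Big[\tenC\uu\cdot\xxi+(\tenS'(\D\vv)\D\uu-\uu\otimes\vv-\vv\otimes\uu):\nabla\xxi\Big]. $$

\begin{theorem}
\label{th:grad}
Under Assumption \ref{asm},
\begin{equation}
\label{eq:dJ}
\lim_{\eps\searrow0}\left[\frac{J(\OmegaE)-J(\Omega)}\eps+\int_Q\Delta_\eps\ff\cdot\xxi\right]=J_\vv(\vDot)+G(\xxi),
\end{equation}
and the right-hand side is linear in $\TT$ and bounded by $C\norm\TT_{\C^2(\overline\Omega)}$.
Hence $dJ(\Omega;\TT)$ exists if and only if
\begin{equation}
\label{eq:force}
\int_Q(\TT\cdot\nabla)\ff\cdot\xxi:=\lim_{\eps\searrow0}\int_Q\Delta_\eps\ff\cdot\xxi
\end{equation}
exists, and in that case
$$ dJ(\Omega;\TT)=J_\vv(\vDot)+J_e(\TT),\qquad J_e(\TT):=G(\xxi)-\int_Q(\TT\cdot\nabla)\ff\cdot\xxi. $$
If $\ff\in L^1(0,T;\WW^{1,1}(U))$ for some neighbourhood $U\subset\R^2$ of $\partial S$, then \eqref{eq:force} exists for every $\TT$, and $\TT\mapsto dJ(\Omega;\TT)$ is linear and bounded in the norm of $\C^2$.
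\end{theorem}

Once the term with $\dt\vv$ in $G(\xxi)$ is integrated in time, $J_\vv$ and $J_e$ are the dynamical and geometrical parts of \cite[Theorem 6]{SS}.
The integral \eqref{eq:force} occurs there without a definition.
It needs one, because $\xxi$ does not vanish on $\partial S$.

\section{Well-posedness of \eqref{eq:Plin}}
\label{sec:lin}

Let
\begin{gather*}
a(t;\uu,\pphi):=\int_\Omega\Big[\tenC\uu\cdot\pphi+(\tenS'(\D\vv)\D\uu-\uu\otimes\vv-\vv\otimes\uu):\nabla\pphi\Big],\\
\cL(\uu,\pphi):=\int_0^T\big[\dual{\dt\uu}{\pphi}+a(t;\uu,\pphi)\big].
\end{gather*}
A weak solution of \eqref{eq:Plin} is a field $\uu\in\cW$ with $\uu(0)=\uu_0$ and $\cL(\uu,\pphi)=\int_0^T\dual{\ve F}{\pphi}$ for all $\pphi\in L^2(0,T;V)$.
When $\dt\uu\in\LL^2(Q)$, we read the pairing as an integral and allow any $\pphi\in Y$ in $\cL$.

By \eqref{eq:reg}, the forms $a(t;\cdot,\cdot)$ are measurable in $t$ and uniformly bounded on $V\times V$.
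From \eqref{eq:S} and Korn's identity $\norm{\nabla\uu}_2^2=2\norm{\D\uu}_2^2$, valid for divergence-free fields with zero trace on any domain, we get
$$ a(t;\uu,\uu)\ge\tfrac{C_1}2\norm{\nabla\uu}_2^2-2\norm\vv_\infty\norm\uu_2\norm{\nabla\uu}_2\ge\tfrac{C_1}4\norm{\nabla\uu}_2^2-C\norm\uu_2^2. $$
For forms with these three properties, the theorem of J.-L. Lions \cite[Chapter 3]{LM} provides, for each $\ve F\in L^2(0,T;V^*)$ and $\uu_0\in H$, a unique weak solution, and
$$ \norm\uu_\cW\le C\big(\norm{\ve F}_{L^2(0,T;V^*)}+\norm{\uu_0}_2\big). $$
From now on $\vDot$ denotes the solution with the data $\ve A_0'$, $\vDot_0$.
It depends linearly on $\TT$, and \eqref{eq:est} follows from \eqref{eq:init}, \eqref{eq:Gbound} and \eqref{eq:A}.

Let $\cW_0$ consist of the finite sums $\sum_kc_k(t)\ppsi_k(\xx)$ with $c_k\in\C^1([0,T])$ and $\ppsi_k\in\mathcal V$.
This space is dense in $\cW$.
Indeed, $\C^1([0,T];V)$ is dense \cite[Chapter 1]{LM}, and its elements can be expanded in an orthonormal basis of $V$ chosen from $\mathcal V$.

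\section{The residual in the fixed domain}
\label{sec:fixed}

For a regular field $\ww$ and $\pphi\in Y$ put $\wB:=P_\eps\ww$, $\bar\pphi:=P_\eps\pphi$ and
\begin{equation}
\label{eq:E}
E_\eps(\ww,\pphi):=\int_{Q_\eps}\Big[(\dt\wB+\tenC\wB-\ff)\cdot\bar\pphi+(\tenS(\D\wB)-\wB\otimes\wB):\nabla\bar\pphi\Big].
\end{equation}
No boundary condition is imposed on $\pphi$, so that $E_\eps$ describes both the equation and the drag.
In particular, by \eqref{eq:weak}, density and \eqref{eq:J},
\begin{equation}
\label{eq:E0}
E_0(\vv,\pphi)=0\quad\mbox{for }\pphi\in L^2(0,T;V),\qquad E_0(\vv,\xxi)=J(\Omega).
\end{equation}

\begin{lemma}
\label{lem:taylor}
For each fixed $\ppsi\in\cW_0$ we have, uniformly for $\norm\pphi_Y\le1$,
$$ E_\eps(\vv+\eps\ppsi,\pphi)=E_0(\vv,\pphi)+\eps\Big[\cL(\ppsi,\pphi)+G(\pphi)-\int_Q\Delta_\eps\ff\cdot\pphi\Big]+o(\eps). $$
\end{lemma}

\begin{proof}
Let $\ww:=\vv+\eps\ppsi$.
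As $(\nabla h)\circ\yy=g^{-1}\N\nabla(h\circ\yy)$, a change of variables turns \eqref{eq:E} into
$$ E_\eps(\ww,\pphi)=\int_Q\big[\ve b_\eps\cdot\pphi+\ten B_\eps:\nabla(\N^{-\top}\pphi)\big], $$
where
\begin{gather*}
\ve b_\eps:=g\N^{-1}\big(\N^{-\top}\dt\ww+\tenC\N^{-\top}\ww-\ff\circ\yy\big),\\
\ten B_\eps:=\N^\top\tenS(\D_\eps\ww)-\ww\otimes\N^{-\top}\ww,\qquad\D_\eps\ww:=g^{-1}\big(\N\nabla(\N^{-\top}\ww)\big)_{sym}.
\end{gather*}
By \eqref{eq:N}, $\D_\eps\ww=\D\vv+\eps\ten H_\eps$, where $\ten H_\eps\to\D\ppsi+\D'\vv$ a.e.\ and $|\ten H_\eps|\le C_{\ppsi}(1+|\nabla\vv|)$.
Therefore
$$ \frac{\tenS(\D_\eps\ww)-\tenS(\D\vv)}\eps=\int_0^1\tenS'(\D\vv+s\eps\ten H_\eps)\ten H_\eps\,ds\to\tenS'(\D\vv)(\D\ppsi+\D'\vv) $$
almost everywhere.
The convergence holds in $L^2(Q)$ as well, since the quotient is dominated by a multiple of $(1+|\nabla\vv|)^{r-1}$, which lies in $L^2(Q)$ by \eqref{eq:reg}.
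The product rule, \eqref{eq:N} and the convergence $\ff\circ\yy\to\ff$ now give, in $L^2(Q)$,
\begin{align*}
\ve b_\eps=\ve b_0&+\eps\big[\dt\ppsi+\tenC\ppsi-\Delta_\eps\ff\big]\\
&+\eps\big[(\I\tr\Np-\Np-\Np^\top)\dt\vv+(\I\tr\Np-\Np)(\tenC\vv-\ff)-\tenC\Np^\top\vv\big]+o(\eps),\\
\ten B_\eps=\ten B_0&+\eps\big[\tenS'(\D\vv)\D\ppsi-\ppsi\otimes\vv-\vv\otimes\ppsi\big]\\
&+\eps\big[\vv\otimes\Np^\top\vv+\tenS'(\D\vv)\D'\vv+\Np^\top\tenS(\D\vv)\big]+o(\eps).
\end{align*}
Also $\nabla(\N^{-\top}\pphi)=\nabla\pphi-\eps\nabla(\Np^\top\pphi)+O(\eps^2)$ in $L^2(Q)$, uniformly for $\norm\pphi_Y\le1$.
Multiplying out and comparing with \eqref{eq:G} proves the lemma.
\end{proof}

\section{Stability of weak solutions}
\label{sec:stab}

The next lemma is the only place where the equation for $\vB$ is used.

\begin{lemma}
\label{lem:stab}
Let $\ww$ be a regular field with $|\ww|+|\nabla\ww|^{r-2}\le K$ a.e.\ in $Q$.
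Suppose that
$$ \norm{\vv_\eps(0)-\ww(0)}_2\le\delta,\qquad|E_\eps(\ww,\pphi)|\le\delta\norm\pphi_Y\quad\mbox{for all }\pphi\in L^2(0,T;V). $$
Then
$$ \norm{\vv_\eps-\ww}_X\le C\delta,\qquad|J(\OmegaE)-E_\eps(\ww,\xxi)|\le C(\delta+\delta^2)\norm\xxi_{\C^1(\overline\Omega)}, $$
where $C$ is independent of $\eps$ and $\delta$, and depends on $\ww$ only through $K$.
\end{lemma}

\begin{proof}
We work in $Q_\eps$, where $\wB=P_\eps\ww$ satisfies $|\wB|+|\nabla\wB|^{r-2}\le C$.
Put
$$ \zz:=\vB-\wB,\qquad\ten Z:=\tenS(\D\vB)-\tenS(\D\wB),\qquad m:=\int_0^1\big(1+|\D\wB+s\D\zz|^{r-2}\big)\,ds\ge1. $$
Since $\ten Z=\int_0^1\tenS'(\D\wB+s\D\zz)\D\zz\,ds$, we obtain from \eqref{eq:S}
\begin{equation}
\label{eq:Z}
\ten Z:\D\zz\ge C_1m|\D\zz|^2,\qquad|\ten Z|\le C_2m|\D\zz|\le C\big(|\D\zz|+m|\D\zz|^2\big).
\end{equation}
For the last inequality, note that $m\le C$ where $|\D\zz|\le1$, while $|\D\zz|\le|\D\zz|^2$ elsewhere.

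We have $\zz\in L^r(0,T;V_r(\OmegaE))$ and $\dt\zz\in L^{r'}(0,T;V_r(\OmegaE)^*)$.
Thus $1_{(0,t)}\zz$ is an admissible test function for $(P(\OmegaE))$, and $\dual{\dt\zz}{\zz}=\frac12\frac{d}{dt}\norm\zz_2^2$.
Subtract \eqref{eq:E} from the weak formulation and use
$$ \vB\otimes\vB-\wB\otimes\wB=\vB\otimes\zz+\zz\otimes\wB,\qquad\int_\OmegaE\vB\otimes\zz:\nabla\zz=0,\qquad\tenC\zz\cdot\zz=0. $$
With $Q^t:=(0,t)\times\OmegaE$, the result is
$$ \tfrac12\norm{\zz(t)}_2^2+\int_{Q^t}\ten Z:\D\zz=\tfrac12\norm{\zz(0)}_2^2+\int_{Q^t}\zz\otimes\wB:\nabla\zz-E_\eps\big(\ww,1_{(0,t)}P_\eps^{-1}\zz\big). $$
By Korn's identity and Poincar\'e's inequality in $B$, the right-hand side is at most
$$ C\delta^2+C\big(\norm\zz_{2,Q^t}+\delta\big)\norm{\D\zz}_{2,Q^t}. $$
Hence \eqref{eq:Z} and the inequalities of Young and Gronwall yield
\begin{equation}
\label{eq:energy}
\max_{0\le t\le T}\norm{\zz(t)}_2^2+\int_{Q_\eps}m|\D\zz|^2\le C\delta^2.
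\end{equation}
As $\vv_\eps-\ww=P_\eps^{-1}\zz$ and $m\ge1$, this is the first assertion.

Next, by \eqref{eq:J} and \eqref{eq:E},
\begin{multline*}
J(\OmegaE)-E_\eps(\ww,\xxi)=\int_\OmegaE(\zz(T)-\zz(0))\cdot\xxi_\eps\\
+\int_{Q_\eps}\Big[\tenC\zz\cdot\xxi_\eps+(\ten Z-\zz\otimes\zz-\zz\otimes\wB-\wB\otimes\zz):\nabla\xxi_\eps\Big].
\end{multline*}
By \eqref{eq:Z} and \eqref{eq:energy}, every factor multiplying $\xxi_\eps$ or $\nabla\xxi_\eps$ has $L^1$ norm at most $C(\delta+\delta^2)$.
This is the second assertion.
\end{proof}

\section{Existence of material derivative}
\label{sec:mat}

\begin{proof}[Proof of Theorem \ref{th:mat}]
In view of Section \ref{sec:lin}, only the convergence remains to be shown.
Given $\eta>0$, choose $\ppsi\in\cW_0$ with $\norm{\ppsi-\vDot}_\cW\le\eta$ and put $\ww_\eps:=\vv+\eps\ppsi$.
This field is regular.
Once $\eps$ is so small that $\eps(|\ppsi|+|\nabla\ppsi|)\le1$, it satisfies the pointwise bound of Lemma \ref{lem:stab} with
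$$ K:=1+\norm\vv_\infty+\norm{(1+|\nabla\vv|)^{r-2}}_\infty, $$
which does not depend on $\ppsi$.

By Lemma \ref{lem:shift}(ii), \eqref{eq:A} and the definition of $\vDot$,
$$ G(\pphi)-\int_Q\Delta_\eps\ff\cdot\pphi\to-\cL(\vDot,\pphi) $$
uniformly on the unit ball of $L^2(0,T;V)$.
On this ball Lemma \ref{lem:taylor} and \eqref{eq:E0} therefore give, uniformly,
$$ E_\eps(\ww_\eps,\pphi)=\eps\cL(\ppsi-\vDot,\pphi)+o(\eps). $$
By \eqref{eq:init}, $\vv_\eps(0)-\ww_\eps(0)=\eps(\vDot-\ppsi)(0)+o(\eps)$ in $H$.
So Lemma \ref{lem:stab} applies with $\delta=C\eta\eps+o(\eps)$, and we obtain
\begin{equation}
\label{eq:key}
\limsup_{\eps\searrow0}\frac{\norm{\vv_\eps-\ww_\eps}_X+|J(\OmegaE)-E_\eps(\ww_\eps,\xxi)|}\eps\le C\eta.
\end{equation}
The terms $o(\eps)$ depend on $\ppsi$, but $C$ depends neither on $\ppsi$ nor on $\eta$.
Consequently
$$ \limsup_{\eps\searrow0}\Big\|\frac{\vv_\eps-\vv}\eps-\vDot\Big\|_X\le C\eta+\norm{\ppsi-\vDot}_X\le C\eta. $$
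Since $\eta$ is arbitrary, the first limit is proved.
The second follows from $\vB\circ\yy=\N^{-\top}\vv_\eps$ and \eqref{eq:N}.
\end{proof}

\begin{remark}
\label{rem:initial}
The term $\norm{\vDot_0}_2$ cannot be dropped from \eqref{eq:est}.
Take $\tenS(\ten A)=2\ten A$, $\tenC=0$, disjoint discs $B_k$ in a compact subset of $\Omega$, and $0\ne\chi_k\in\C_c^\infty(B_k)$.
Let $\ve U_k:=e^{-\lambda_k^2t}\nabla^\perp(\chi_k\sin\lambda_kx_1)$.
As $\lambda_k\to\infty$, the norm $\norm{\partial_1\ve U_k(0)}_2$ grows like $\lambda_k^2$, whereas $(\dt-\Delta)\partial_1\ve U_k=O(\lambda_k)$ in $L^2(0,T;V^*)$.
Fix $\lambda_k$ so that the ratio of these norms exceeds $2k$.
If $\alpha_k>0$ decrease fast enough, $\vv:=\sum_k\alpha_k\ve U_k$ is smooth and solves \eqref{eq:P} with a smooth force.
Let $\TT$ be supported in $B_k$ and equal to $(1,0)$ near $\supp\chi_k$.
Then $\OmegaE=\Omega$ and $\vB=\vv$, so $\vDot=\alpha_k\partial_1\ve U_k$ and $\ve A_0'=\alpha_k(\dt-\Delta)\partial_1\ve U_k+O(\alpha_k^2)$.
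For small $\alpha_k$ we get $\norm\vDot_X>k\norm{\ve A_0'}_{L^2(0,T;V^*)}$.
\end{remark}

\section{Shape gradient of $J$}
\label{sec:grad}

\begin{proof}[Proof of Theorem \ref{th:grad}]
Let $\eta$, $\ppsi$ and $\ww_\eps$ be as in Section \ref{sec:mat}.
Since $\cL(\ppsi,\xxi)=J_\vv(\ppsi)$, Lemma \ref{lem:taylor} with $\pphi=\xxi$ and \eqref{eq:E0} give
$$ \frac{E_\eps(\ww_\eps,\xxi)-J(\Omega)}\eps+\int_Q\Delta_\eps\ff\cdot\xxi\to J_\vv(\ppsi)+G(\xxi). $$
By \eqref{eq:key}, replacing $E_\eps(\ww_\eps,\xxi)$ with $J(\OmegaE)$ changes the left-hand side by at most $C\eta+o(1)$.
Replacing $\ppsi$ with $\vDot$ changes the right-hand side by at most $C\eta$.
Letting $\eta\to0$ proves \eqref{eq:dJ}.
Its right-hand side is linear in $\TT$, and bounded by \eqref{eq:Gbound} and \eqref{eq:est}.

Now let $\ff\in L^1(0,T;\WW^{1,1}(U))$, and choose $\chi\in\C_c^\infty(U)$ equal to $1$ near $\partial S$.
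Then $(1-\chi)\xxi\in\WW^{1,2}_0(\Omega)$, and Lemma \ref{lem:shift}(ii) applies to this part of $\xxi$.
For the part $\chi\xxi$ we use Lemma \ref{lem:shift}(i) with $q=1$, after cutting $\ff$ off outside a neighbourhood of $\supp\chi$.
Thus
$$ \int_Q\Delta_\eps\ff\cdot\xxi\to\int_0^T\dual{(\TT\cdot\nabla)\ff}{(1-\chi)\xxi}+\int_Q(\TT\cdot\nabla)\ff\cdot\chi\xxi, $$
which is linear in $\TT$ and bounded by $C\norm\TT_{\C^1(\overline\Omega)}$.
\end{proof}

\begin{remark}
\label{rem:force}
Assumption \ref{asm} alone does not make $dJ(\Omega;\cdot)$ linear.
Let $\vv_0=\ve0$, $\ff=\dd$ in $\Omega$ and $\ff=\ve0$ outside.
The force is a gradient in $\Omega$, so $\vv=\ve0$ and the assumption holds in the form given in \cite{SS}.
However,
$$ \int_Q\Delta_\eps\ff\cdot\xxi=-\frac T\eps\,\big|\{\xx\in\Omega;\ \yy(\xx)\in S\}\big|\to-T\int_{\partial S}\max\{\TT\cdot\nn,0\}, $$
and \eqref{eq:dJ} yields $dJ(\Omega;\TT)+dJ(\Omega;-\TT)=T\int_{\partial S}|\TT\cdot\nn|$.
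\end{remark}

\begin{remark}
\label{rem:xi}
On $\partial S$ we have $\xxi_\eps\circ\yy=\N^{-\top}\dd$, which in general differs from $\dd$.
To measure the force on the deformed obstacle in the fixed direction $\dd$, one should use $\xxi$ instead of $\xxi_\eps$ in \eqref{eq:J}.
In the fixed domain this replaces $\xxi$ by
$$ P_\eps^{-1}\xxi=\xxi+\eps\tilde\xxi+o(\eps)\quad\mbox{in }\C^1(\overline\Omega),\qquad\tilde\xxi:=\Np^\top\xxi+(\TT\cdot\nabla)\xxi. $$
Lemma \ref{lem:stab} uses only the $\C^1$ norm of this field, and by Lemma \ref{lem:taylor}
$$ E_\eps(\ww_\eps,P_\eps^{-1}\xxi)=E_\eps(\ww_\eps,\xxi)+\eps E_0(\vv,\tilde\xxi)+o(\eps). $$
So Theorem \ref{th:grad} holds for this functional too, with $G(\xxi)+E_0(\vv,\tilde\xxi)$ in place of $G(\xxi)$.
\end{remark}

\section{Conclusion}

The material derivative and the shape gradient both follow from the single estimate \eqref{eq:key}, which compares the perturbed flow with an explicit regular field.
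No compactness theorem, no weak limit and no uniform bound on $\dt\vB$ is needed.
The restriction $r<4$ and the bound on $\tenS''$ enter only through Theorem \ref{th:K}.
The same proof therefore applies for every $r\ge2$ to planar flows with $\ff\in L^2$ and with $\vv_0\in V$ vanishing near $\partial S$, provided that the unperturbed solution satisfies \eqref{eq:reg}.

\end{document}
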